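# The Cost of Marginal Incompatibility in Two-sample Instrumental Variable Estimation with Many Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-sample instrumental variable analysis, the outcome and the endogenous regressor are recorded in separate samples, and the instruments are often distributed differently in the two. With a fixed number of instruments, this incompatibility can be corrected without loss of rate. We show that with many instruments it changes the exponent of the required sample size, and we determine the minimax rates up to constant factors. For a categorical instrument with $d$ levels and fixed strength, consistent estimation requires $n\gg d^{1/2}$ observations if the samples are compatible. Under any fixed amount of incompatibility it requires $n\gg d^{2/3}$, although the first stage is saturated and the propensity score is nearly constant. With $m$ instruments in each of many groups, the exponent becomes $(m+1)/(m+2)$. For Gaussian instruments with $d$ polynomially larger than $n$, we obtain the minimax rate as a joint function of $n$, $d$, the instrument strength, the degree of incompatibility and the error in a working covariance matrix. All these rates are attained by explicit ratios of polynomials in sample moments.

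**Key words and phrases.** Data combination; Incidental parameters; Many weak instruments; Marginal incompatibility; Minimax rate; Two-sample instrumental variable estimation.

## 1 Introduction

Many causal questions in economics and epidemiology must be answered from two data sets that cannot be linked. A primary sample records an outcome $Y$ and instruments $Z$. An auxiliary sample records an endogenous regressor $X$ and the same instruments. The estimator of Angrist and Krueger (1992) combines moments from the two samples, and presumes that $Z$ has the same distribution in both. When the distributions differ, the samples are called marginally incompatible.

For a fixed number of instruments, the problem is well understood. Two-sample two-stage least squares tolerates incompatibility if the first stage is correctly specified (Inoue and Solon 2010). Zhao et al. (2019) and Kasenally et al. (2026) develop efficient estimation and inference for heterogeneous samples. Shu and Tan (2018) construct locally efficient estimators that are consistent if either the first stage or a model for the propensity score of sample membership is correct. In this theory, incompatibility affects the asymptotic variance and leaves the rate unchanged.

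Instruments can, however, be very numerous. Examples are names in studies of intergenerational mobility (Olivetti and Paserman 2015), genetic variants, and experimental conditions with few replicates. In a linked sample with $d$ instruments, consistent estimation is possible when the concentration parameter is large relative to $\sqrt d$, and this condition is necessary (Chao and Swanson 2005; Mikusheva and Sun 2022). The closest work for unlinked samples is Schur et al. (2026). They give a consistent split-sample estimator when $d$ is proportional to the sample size, assuming that the covariance of $Z$ and $X$ is common to both populations. Tse (2026) treats many instruments through independent summary estimates. These works do not determine what can be learned from incompatible samples when instruments outnumber observations.

We answer this question for three designs.

First, for a categorical instrument, we find the minimax rate for every degree of incompatibility up to a fixed bound. Compatible samples can be analyzed through pairs of observations that share a category. Incompatible samples require triples, and the sample size needed rises from $d^{1/2}$ to $d^{2/3}$. If the propensity score is known, the exponent returns to $1/2$.

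Second, with $m$ instruments in each of many groups, we show that sets of $m+2$ observations from one group are needed. An estimator based on Cramer's rule is rate optimal, and every exponent $(m+1)/(m+2)$ occurs.

Third, for correlated Gaussian instruments, we construct a sequence of estimators that trade bias for variance. We prove that no procedure improves on the best member of this sequence by more than a constant factor.

Several ideas come from other problems. Polynomial corrections for an unknown covariance matrix appear in Robins et al. (2008) and Kong and Valiant (2018). Verzelen and Gassiat (2018) showed that an unknown covariance matrix can prevent consistent estimation of a signal-to-noise ratio, and Lu (2026) studies linear functionals in a related one-sample model. Elimination of group-specific parameters is in the spirit of Bonhomme (2012). Our discrete lower bounds use Poisson sampling and moment matching, as in Wu and Yang (2016) and Zeng et al. (2024). The Gaussian lower bound uses a different construction: a prior on the two precision matrices whose posterior is a truncated Gaussian law.

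## 2 Two-sample models with many instruments

Let $T=0$ indicate the auxiliary sample and $T=1$ the primary sample, and let $E_t$ denote expectation in population $t$. Write $W$ for the recorded response, which is $X$ if $T=0$ and $Y$ if $T=1$. For $Z\in\mathbb R^d$, put $\Sigma_t=E_t(ZZ^\top)$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a fixed constant $L$, assume the following.

**(A1)** The two samples are independent and each is i.i.d. Their sizes satisfy $\min(n_0,n_1)\ge n/L$, where $n=n_0+n_1$.

**(A2)** $E_0(X\mid Z)=Z^\top\gamma$ and $E_1(Y\mid Z)=\beta Z^\top\gamma$, with conditional variances at most $L$. Moreover, $|\beta|\le2$ and $s/L\le|\gamma|^2\le Ls$, where $s\in(0,1]$.

**(A3)** $\|\Sigma_1-\Sigma_0\|\le\delta$ and $\|\Sigma_0-I\|\le\varepsilon$, where $\delta,\varepsilon\in[0,1/8]$.

The mean restrictions in (A2) hold if $E_1(Y-\beta X\mid Z)=0$ and the two populations share a linear first stage. The number $s$ measures instrument strength, and $\delta$ measures incompatibility. The number $\varepsilon$ is the error in a working value of $\Sigma_0$, after $Z$ has been transformed to make that value the identity. All of $d,s,\delta,\varepsilon$ may depend on $n$ unless stated otherwise.

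We consider three designs.

**(D1) Categorical.** $Z=\sqrt d\,e_j$ for a unit in category $j$, and $d\gamma_j^2\le L$ for all $j$. Thus $\Sigma_t/d$ is the diagonal matrix of category frequencies.

**(D2) Grouped.** The coordinates form $J=d/m$ known groups of size $m$. Each realization of $Z$ vanishes outside one group and satisfies $|Z|^2\le Ld$. The subvector $\gamma_j$ for group $j$ satisfies $d|\gamma_j|^2\le L$.

**(D3) Gaussian.** $Z\sim N(0,\Sigma_t)$ in population $t$.

Design (D2) arises when $m$ instruments are interacted with site indicators. For each design, the model consists of all laws satisfying (A1)–(A3). The minimax error is

$$
R=\inf\Big\{h>0:\ \text{some estimator has } \sup_P P(|\hat\beta-\beta|>h)\le 1/4\Big\}.
$$

We take $L$ larger than a constant depending only on $m$. The constants $c$ and $C$, those implicit in $\asymp$, and the meaning of "large $n$" depend only on $L$ and on the fixed quantities $k,m,\kappa$ appearing in a statement.

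The rates are expressed through two sequences:

$$
b_0=\delta,\qquad b_k=\delta\varepsilon^{k+1}\quad(k\ge1),\qquad
v_k=\Big\{\frac1{ns}+\frac d{(ns)^2}\Big\}^{1/2}\Big(1+\frac dn\Big)^{k/2}.
\tag{1}
$$

For $d\ge n$, we have $v_k\asymp s^{-1}d^{(k+1)/2}n^{-(k+2)/2}$.

### 2.1 Existing methods

Put $a_0=E_0(ZX)=\Sigma_0\gamma$ and $a_1=E_1(ZY)=\beta\Sigma_1\gamma$. Two-sample two-stage least squares inverts a sample version of $\Sigma_0$, and is undefined if $d>n_0$. For compatible samples no inversion is needed, because $\beta=N_0/D_0$ with

$$
N_0=a_0^\top a_1,\qquad D_0=a_0^\top a_0.
$$

Replacing the two factors in each product by independent sample averages gives a version of the estimator of Schur et al. (2026). Under incompatibility, $N_0/D_0$ can differ from $\beta$ by an amount of order $\delta$.

### 2.2 Improved estimation

For $k\ge1$, let $p_k(x)=\sum_{j=0}^{k-1}(1-x)^j$, so that $xp_k(x)=1-(1-x)^k$. Define

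$$
N_k=a_0^\top\Sigma_0\,p_k(\Sigma_0)\,a_1,\qquad D_k=a_0^\top\Sigma_1\,p_k(\Sigma_0)\,a_0 .
\tag{2}
$$

In design (D2), let $a_{tj}$ and $\Sigma_{tj}$ be the blocks for group $j$, and define also

$$
N_{\det}=\sum_{j=1}^J\det(\Sigma_{0j})\,a_{0j}^\top a_{1j},\qquad
D_{\det}=\sum_{j=1}^J a_{0j}^\top\Sigma_{1j}\,\mathrm{adj}(\Sigma_{0j})\,a_{0j},
\tag{3}
$$

where $\mathrm{adj}$ denotes the adjugate matrix.

Split each sample into $k+2$ equal folds, discarding any remainder, with $k=m$ for (3). Expand each polynomial, and replace the factors of each monomial by sample averages from distinct folds. This gives unbiased estimators $\hat N$ and $\hat D$. Let $\hat\beta_k$ and $\hat\beta_{\det}$ be the corresponding ratios $\hat N/\hat D$, truncated to $[-2,2]$ and set to zero if $\hat D=0$.

**Proposition 1.** *Suppose that (A1)–(A3) hold in any of the three designs. For fixed $k\ge0$, large $n$, all $d$ and all $u\ge1$, each of the following bounds holds with probability at least $1-u^{-2}$.*

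*(i) $|\hat\beta_k-\beta|\le20b_k+Cuv_k$.*

*(ii) If $\Sigma_0\Sigma_1=\Sigma_1\Sigma_0$, then $|\hat\beta_1-\beta|\le Cuv_1$.*

*(iii) In design (D2), $|\hat\beta_{\det}-\beta|\le Cuv_m$.*

Two features of these estimators deserve comment.

**Commutator bias.** The proof shows that

$$
N_1-\beta D_1=\beta\,\gamma^\top(\Sigma_0-I)(\Sigma_0\Sigma_1-\Sigma_1\Sigma_0)\gamma .
$$

The estimating equation for $\hat\beta_1$ is therefore unbiased if the samples are compatible, if the working covariance matrix is correct, or more generally if the two matrices commute. The analyst need not know which case holds.

**Separable moment restrictions.** For a categorical instrument, $\hat\beta_1$ uses two auxiliary units $i,i'$ and one primary unit $l$ from the same category, through the term $X_i(Y_l-\beta X_{i'})$. The same device applies to any restriction $E_1\{\Phi_1(Y;\vartheta)\mid Z\}=E_0\{\Phi_0(X;\vartheta)\mid Z\}$. For any bounded $g$, the term $g(X_i)\{\Phi_1(Y_l;\vartheta)-\Phi_0(X_{i'};\vartheta)\}$ has mean zero given the categories, whatever their frequencies.

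## 3 Categorical and grouped instruments

When $d\le n$, the quantities $v_0$, $v_1$ and $v_m$ have the same order. When $d\gg n$, the corrections in Section 2.2 inflate the error bound by a power of $d/n$. The next two results show that this loss is unavoidable.

**Proposition 2.** *In design (D1), for large $n$, all $d\ge n$ and all $s,\delta,\varepsilon$,*

$$
R\asymp\min\Big\{1,\ \ \delta+\frac{\sqrt d}{ns},\ \ \frac d{n^{3/2}s}\Big\}.
$$

*The lower bound holds even if $X$ and $Y$ are binary and the auxiliary frequencies are known to be uniform.*

**Proposition 3.** *In design (D2), fix $m\ge1$ and $\delta,\varepsilon>0$. For large $n$, all $d\ge n$ and all $s$,*

$$
R\asymp\min\Big\{1,\ \ \frac{d^{(m+1)/2}}{n^{(m+2)/2}\,s}\Big\},
$$

*where the constants may also depend on $\delta$ and $\varepsilon$.*

**Ignoring or eliminating the incompatibility.** By Proposition 2, one of $\hat\beta_0$ and $\hat\beta_1$ is always rate optimal for a categorical instrument. No partial adjustment, such as smoothing the estimated frequencies, achieves a better rate than both.

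**Role of the propensity score.** In design (D1), the propensity score determines $\Sigma_0\Sigma_1^{-1}$. If it is known, we may replace $N_0$ by $a_0^\top\Sigma_0\Sigma_1^{-1}a_1=\beta D_0$, and Lemma S1 gives an error of order $v_0$. Knowledge of the propensity score changes only the variance bound in the setting of Shu and Tan (2018). Here it changes the exponent. The laws used in our lower bound have propensity scores within $O(\delta)$ of a constant, so poor overlap plays no part.

**Why pairs are insufficient.** Write $\sigma_{tj}$ for the diagonal entries of $\Sigma_t$. Products of two responses from one category estimate

$$
\sum_j\sigma_{0j}^2\gamma_j^2,\qquad \beta\sum_j\sigma_{0j}\sigma_{1j}\gamma_j^2,\qquad \beta^2\sum_j\sigma_{1j}^2\gamma_j^2 .
$$

An increase in $\beta$ can be hidden from all three by moving first-stage strength toward categories that are rarer in the primary population. In design (D2), up to $m+1$ observations are needed to eliminate $\gamma_j$, and one more is needed because its sign is unknown. For $m\ge2$, our lower bound uses instruments whose supports differ between the populations, which (A3) permits.

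## 4 Correlated Gaussian instruments

In design (D3), the two covariance matrices need not commute or have any known structure. Each estimator $\hat\beta_k$ is now rate optimal in some range of the parameters.

**Proposition 4.** *In design (D3), fix $\kappa>0$. For large $n$, all $d\ge n^{1+\kappa}$ and all $s,\delta,\varepsilon$,*

$$
R\asymp\min\left[1,\ \ \delta+\frac{\sqrt d}{ns},\ \ \min_{k\ge1}\Big\{\delta\varepsilon^{k+1}+\frac{\sqrt d}{ns}\Big(\frac dn\Big)^{k/2}\Big\}\right].
$$

*The lower bound holds even if the errors are Gaussian and homoskedastic within each sample.*

**Corollary 1.** *Let $s,\delta,\varepsilon$ be fixed and let $n\to\infty$. A uniformly consistent estimator of $\beta$ exists if and only if the condition in the last column holds.*

| Design | Relation between the samples | Condition |
|---|---|---|
| Categorical or Gaussian | $\delta=0$ | $n/d^{1/2}\to\infty$ |
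| Categorical | $\delta>0$ | $n/d^{2/3}\to\infty$ |
| Gaussian | $\delta>0$, with $\varepsilon=0$ or with $\Sigma_0,\Sigma_1$ required to commute | $n/d^{2/3}\to\infty$ |
| Grouped | $\delta,\varepsilon>0$ | $n/d^{(m+1)/(m+2)}\to\infty$ |
| Gaussian | $\delta,\varepsilon>0$ | $\limsup\,(\log d)/(\log n)\le1$ |

**Value of a working covariance matrix.** The error $\varepsilon$ first enters the rate through its square. A working matrix with $\delta\varepsilon^2\le v_1$ is as good, in rate, as exact knowledge of $\Sigma_0$. Even exact knowledge of $\Sigma_0$ does not restore the rate for compatible samples.

**The least favorable prior.** Given the instruments, the responses depend on $\gamma$ only through its inner products with the $n$ observed instrument vectors. When $d>n$, a change in $\beta$ could be hidden by rescaling these inner products in the primary sample alone. A prior cannot do this directly, because it must be chosen before the instruments are drawn. We instead let the prior covariance of $\gamma$ be a polynomial in the two precision matrices, chosen so that its posterior mean nearly performs the rescaling. A higher degree hides the change better but limits its size. This balance matches the trade-off in Proposition 1.

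## 5 Conclusion

With many instruments, marginal incompatibility changes the amount of data needed for two-sample instrumental variable estimation. We have found the minimax rate in three designs, together with estimators that attain it. The loss is already present for a single categorical instrument with nearly equal frequencies in the two populations.

The results concern rates and assume comparable sample sizes. We have not derived exact asymptotic constants. For Gaussian instruments, Proposition 1 holds in every dimension, but we prove that it is sharp only when $d\ge n^{1+\kappa}$.

## References

Angrist, J. D. and Krueger, A. B. (1992). The effect of age at school entry on educational attainment: An application of instrumental variables with moments from two samples. *Journal of the American Statistical Association*, 87, 328–336.

Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80, 1337–1385.

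Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 366–389.

Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. *Econometrica*, 73, 1673–1692.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Inoue, A. and Solon, G. (2010). Two-sample instrumental variables estimators. *Review of Economics and Statistics*, 92, 557–561.

Kasenally, F., Guan, R. and Windmeijer, F. (2026). Two-sample IV: Efficient estimation, overidentification testing, weak-instrument tests and inference. arXiv:2606.20240.

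Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28, 1302–1338.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies*, 89, 2663–2686.

Olivetti, C. and Paserman, M. D. (2015). In the name of the son (and the daughter): Intergenerational mobility in the United States, 1850–1940. *American Economic Review*, 105, 2695–2724.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: Is causal inference possible? arXiv:2601.15254.

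Shu, H. and Tan, Z. (2018). Improved methods for moment restriction models with marginally incompatible data combination and an application to two-sample instrumental variable estimation. arXiv:1808.03786.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18, 4335–4358.

Tse, J. (2026). Comparing two-sample IV estimators under weak instruments. arXiv:2611.19690.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24, 3683–3710.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 3702–3720.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

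Zhao, Q., Wang, J., Spiller, W., Bowden, J. and Small, D. S. (2019). Two-sample instrumental variable analyses using heterogeneous samples. *Statistical Science*, 34, 317–333.

---

# Supplementary Material

## I Review of standard results

**(R1)** Suppose that two priors fix $\beta$ at $\beta'$ and $\beta''$, and that each gives the model probability at least $0.9$. If the resulting laws of the data are within $1/4$ in total variation, then $R\ge|\beta'-\beta''|/2$. Otherwise, choosing the value nearer to an estimator would give a test whose error probabilities sum to at most $2(0.25+0.1)<3/4$.

**(R2)** If $f$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $Ee^{f-Ef}\le e^{\ell^2/2}$ and $(E|f-Ef|^j)^{1/j}\le C\ell\sqrt j$ for $j\ge1$ (Boucheron et al. 2013, Chapter 5).

**(R3)** A GOE matrix is a symmetric $d\times d$ matrix $G$ with density proportional to $\exp(-d\,\mathrm{tr}\,G^2/4)$. It is a linear function of a standard Gaussian vector, with Lipschitz constant $\sqrt{2/d}$ in Frobenius norm. For $u>0$, $P(\|G\|>2+u)\le2e^{-du^2/4}$ (Davidson and Szarek 2001).

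**(R4)** If a density on a convex set is proportional to $e^{-\phi}$, where the Hessian of $\phi$ is at least $aI$ and $a>0$, then $\mathrm{var}(f)\le E|\nabla f|^2/a$ (Brascamp and Lieb 1976).

**(R5)** If $x\sim N(0,\Omega)$ in $\mathbb R^d$, then $\big||x|^2-\mathrm{tr}\,\Omega\big|\le2\|\Omega\|(\sqrt{du}+u)$ with probability at least $1-2e^{-u}$ (Laurent and Massart 2000, Lemma 1).

## II Technical details

### II.1 Preparation

The first lemma bounds the variance of every monomial used in Section 2.

**Lemma S1.** *Let $O_0,\ldots,O_k$ be fixed matrices of norm at most $2$, diagonal in design (D1) and block diagonal in design (D2). If the sample averages come from distinct folds, then*

$$
\mathrm{var}\big(\hat a_0^\top O_k\hat\Sigma_{t_k}O_{k-1}\cdots O_1\hat\Sigma_{t_1}O_0\,\hat a_t\big)\le Cs^2v_k^2 .
$$

*Proof.* Let $x$ be obtained from $\gamma$ by applying a bounded number of the matrices $\Sigma_0,\Sigma_1,O_i^\top$. For every fixed $y$,

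$$
E_t\{|Z|^2(Z^\top y)^2\}\le Cd|y|^2,\qquad
E_t\big[\{(Z^\top x)^2+W^2\}(Z^\top y)^2\big]\le C|y|^2 .
\tag{S1}
$$

In design (D3), these follow from (A2) and Gaussian fourth moments. In the other designs, they follow from (A2), $|Z|^2\le Ld$ and $|Z^\top x|\le C$.

Put $y_0=O_0\hat a_t$ and $y_i=O_i\hat\Sigma_{t_i}y_{i-1}$. Each fold has size at least $cn$, so (S1) gives

$$
E|y_0|^2\le C(s+d/n),\qquad E|y_i|^2\le C(1+d/n)\,E|y_{i-1}|^2 .
$$

Reveal the factors from right to left. The variance is the sum of the second moments of the martingale increments. The first increment has the form $x^\top(\hat a_t-a_t)$, and contributes at most $C|x|^2/n\le Cs/n$. An intermediate increment has the form $x^\top(\hat\Sigma_{t_i}-\Sigma_{t_i})y_{i-1}$, and contributes at most $CE|y_{i-1}|^2/n$. The last is $(\hat a_0-a_0)^\top y_k$, and contributes at most $CE|y_k|^2/n$. The total is at most $Cn^{-1}(s+d/n)(1+d/n)^k=Cs^2v_k^2$. $\Box$

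Next we describe the laws used for designs (D1) and (D2). Let $d=mJ\ge n$, and fix two orthonormal bases $(u_{0l})_{l\le m}$ and $(u_{1l})_{l\le m}$ of $\mathbb R^m$. Call $i=(t,l)$ a cell. Give each group $j$ weights $w^{(j)}\in[1-\eta,1+\eta]^{2m}$, where $\eta\le1/3$, and a vector $\theta^{(j)}\in\mathbb R^m$ of length at most $1/2$.

In population $t$, let $Z$ equal $\sqrt d\,u_{tl}$ in group $j$, and zero elsewhere, with probability proportional to $w^{(j)}_{tl}$. Then $\|\Sigma_t-I\|\le3\eta$. Put $\gamma_j=\sqrt{s/d}\,\theta^{(j)}$, and let $W\in\{-1,1\}$ have conditional mean

$$
\mu_{tl}=\beta^t\sqrt s\,u_{tl}^\top\theta^{(j)} .
$$

For $1\le\beta\le3/2$, we have $|\mu_{tl}|\le3/4$. Taking $m=1$ and $u_{01}=u_{11}=1$ gives design (D1). Below, $\alpha$ and $\zeta$ are multi-indices over cells, $|\alpha|$ is the sum of the entries of $\alpha$, and $\zeta\le\alpha$ is meant entrywise.

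**Lemma S2.** *Let $0<h\le1/2$. For $\beta\in\{1,1+h\}$, let $\nu_\beta$ be a law of $(w,\theta)$ that is invariant under $\theta\mapsto-\theta$ and has $E|\theta|^2\ge1/24$. Suppose that the two laws have the same $w$-marginal, and that (A3) holds for all weights in its support. Suppose also that, whenever $\zeta\le\alpha$ and $|\zeta|$ is even and positive,*

$$
\big|E_{\nu_{1+h}}(w^\alpha\mu^\zeta)-E_{\nu_1}(w^\alpha\mu^\zeta)\big|\le C^{|\alpha|}\,hs\,\mathbf 1\{|\alpha|\ge k+2\}.
\tag{S2}
$$

*If $h\le cv_k$ for a small enough $c$, and $n$ is large, then $R\ge h/2$.*

*Proof.* Put $\lambda=4n/d\le4$. Draw the group parameters independently from the law with density $\exp(\lambda\sum_iw_i)/C_\lambda$ relative to $\nu_\beta$. The normalizing constant $C_\lambda\ge1$ is the same for both values of $\beta$. This density is bounded below by a positive constant depending only on $m$. Hence $s/L\le|\gamma|^2\le s$ with probability tending to one, and each prior gives the model probability at least $0.9$.

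First suppose that, in each group, the numbers $x_{iy}$ of units in cell $i$ with $W=y$ are independent Poisson variables with means $\lambda w_i(1+y\mu_i)/2$. The mixture probability of a count vector $x$ is

$$
P_\beta(x)=\frac{(\lambda/2)^{|x|}}{C_\lambda\prod_{i,y}x_{iy}!}\;E_{\nu_\beta}\prod_{i,y}\{w_i(1+y\mu_i)\}^{x_{iy}},
$$

where $|x|$ is the total count. The expectation is at least $8^{-|x|}$. The product expands into $2^{|x|}$ terms $\pm w^\alpha\mu^\zeta$, with $|\alpha|=|x|$ and $\zeta\le\alpha$. Terms with $\zeta=0$ or with $|\zeta|$ odd have the same expectation under both laws. By (S2) and the multinomial theorem,

$$
\chi^2(P_{1+h},P_1)\le h^2s^2\sum_{j\ge k+2}\frac{(C\lambda)^j}{j!}\le Ch^2s^2\lambda^{k+2}.
$$

The Kullback–Leibler divergence for all $J$ groups is therefore at most $Cdh^2s^2\lambda^{k+2}\le Ch^2/v_k^2$.

Given the parameters, the size of each Poisson sample has mean at least $2n$. It falls below $n_t$ with probability at most $2/n$, by Chebyshev's inequality. Otherwise, ordering its units at random and keeping the first $n_t$ gives an i.i.d. sample from population $t$. This operation does not involve the parameters. By Pinsker's inequality, the two mixtures with fixed sample sizes are within $Ch/v_k+8/n$ in total variation. Apply (R1). $\Box$

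The last lemma compares a mixture of Gaussian laws with a single Gaussian law. Individual components of the mixture may be nearly singular with respect to that law.

**Lemma S3.** *Let $n\ge3$ and $d\ge n\log n$. Let $U$ be a symmetric $n\times n$ matrix that is a function of a standard Gaussian vector, with Lipschitz constant $\eta/\sqrt d$ in Frobenius norm. Suppose that $\|U\|\le\eta$ always and that $\|EU\|_F\le\eta$. If $\eta$ is smaller than an absolute constant, then the $\chi^2$ divergence of the mixture $E\,N(0,I+U)$ from $N(0,I)$ is at most $C\eta^2$.*

*Proof.* Let $U'$ be an independent copy of $U$. Gaussian integration gives

$$
1+\chi^2=E\det(I-UU')^{-1/2}=Ee^f,\qquad f=\sum_{j\ge1}\frac{\mathrm{tr}\{(UU')^j\}}{2j}.
$$

On the convex set where $\|U\|,\|U'\|\le\eta\le1/2$, the gradients of $f$ and of $\mathrm{tr}(UU')$ in either argument have Frobenius norm at most $\eta\sqrt n$. Both functions are therefore Lipschitz in the underlying Gaussian vectors, with constant $\ell=2\eta^2\sqrt{n/d}$. By (R2), $Ee^f\le\exp(Ef+\ell^2/2)$.

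Regard $\mathcal T_j=E(U^{\otimes j})$ as an array with $2j$ indices. By independence,

$$
E\,\mathrm{tr}\{(UU')^j\}=\sum_{i_1,\ldots,i_{2j}}\mathcal T_j(i_1,i_2,\ldots,i_{2j})\,\mathcal T_j(i_2,\ldots,i_{2j},i_1).
$$

By the Cauchy–Schwarz inequality, its absolute value is at most the sum of squared entries of $\mathcal T_j$. That sum equals $E[\{\mathrm{tr}(UU')\}^j]$.

Now $E\,\mathrm{tr}(UU')=\|EU\|_F^2\le\eta^2$. For $j\le\log n$, (R2) therefore bounds this moment by $(\eta^2+C\ell\sqrt j)^j\le(C\eta^2)^j$. For $j>\log n$, we use instead $|\mathrm{tr}\{(UU')^j\}|\le n\eta^{2j}\le(e\eta^2)^j$. Summing over $j$ gives $Ef\le C\eta^2$. $\Box$

### II.2 Proof of Proposition 1

For $k\ge1$, put $P_k=I-(I-\Sigma_0)^k$. Substitution in (2) gives

$$
D_k=\gamma^\top\Sigma_0\Sigma_1P_k\gamma,\qquad
N_k-\beta D_k=\beta\gamma^\top\Sigma_0(P_k\Sigma_1-\Sigma_1P_k)\gamma .
$$

By (A3), $D_k\ge\{2-(9/8)^2(5/4)\}|\gamma|^2\ge0.4|\gamma|^2$. Also,

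$$
P_k\Sigma_1-\Sigma_1P_k=(\Sigma_1-\Sigma_0)(I-\Sigma_0)^k-(I-\Sigma_0)^k(\Sigma_1-\Sigma_0).
$$

This matrix has norm at most $2\delta\varepsilon^k$. It is antisymmetric, so its quadratic form vanishes, and the leading factor $\Sigma_0$ in $N_k-\beta D_k$ can be replaced by $\Sigma_0-I$. Thus

$$
|N_k-\beta D_k|\le4b_k|\gamma|^2 .
$$

The same two bounds hold for $k=0$, because $D_0=|\Sigma_0\gamma|^2$ and $N_0-\beta D_0=\beta\gamma^\top\Sigma_0(\Sigma_1-\Sigma_0)\gamma$.

By Lemma S1 and Chebyshev's inequality, both $|\hat N_k-N_k|$ and $|\hat D_k-D_k|$ are at most $Cusv_k$ with probability at least $1-u^{-2}$. If $uv_k\le c$, then $\hat D_k\ge0.2|\gamma|^2$ on this event, and (i) follows. If $uv_k>c$, then (i) follows from the truncation. For (ii), the same argument applies with $N_1=\beta D_1$.

For (iii), the identity $\mathrm{adj}(\Sigma_{0j})\Sigma_{0j}=\det(\Sigma_{0j})I$ gives

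$$
N_{\det}=\beta D_{\det},\qquad D_{\det}=\sum_j\det(\Sigma_{0j})\,\gamma_j^\top\Sigma_{0j}\Sigma_{1j}\gamma_j\ge cs .
$$

Expand (3) in the entries of each block. There are a bounded number of terms, each a sum over groups of a product of two vector entries and $m$ matrix entries. Such a term has the form in Lemma S1 with $k=m$, where each $O_i$ repeats one elementary matrix $e_le_{l'}^\top$ along its diagonal. The preceding argument then applies. $\Box$

### II.3 Proof of Proposition 2

The upper bound follows from Proposition 1(i) with $k=0$ and from Proposition 1(ii). For the lower bound, note that

$$
\min(1,\delta+v_0,v_1)\le\min(1,v_0)+\min(\delta,v_1).
$$

It suffices to bound $R$ below by a multiple of each term on the right. We use Lemma S2 with $m=1$, and index the two cells by $t$.

For the first term, take $w_0=w_1=1$, and let $\theta=\pm1/2$ with equal probabilities. Then (S2) holds with $k=0$, so $R\ge c\min(1,v_0)$.

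For the second term, assume $\delta>0$ and put $\eta=\delta/3$. Take $w_0=1$, and let $w_1$ be uniform on $(\rho_1,\rho_2,\rho_3)=(1-\eta,1,1+\eta)$. Then $\Sigma_0=I$ and (A3) holds. Let $\ell_1,\ell_2,\ell_3$ be the quadratic Lagrange polynomials for these nodes, and define

$$
g_i(\beta)=\sum_{j=1}^3\ell_i(\rho_j/\beta).
$$

We have $g_i(1)=1$, and $|\ell_i'|\le C/\eta$ on $[1-2\eta,1+2\eta]$. Hence $g_i(1+h)\in[1/2,3/2]$ if $h\le c\delta$. Given $w_1=\rho_i$, let $\theta$ take each of the values $\pm1/2$ with probability $g_i(\beta)/4$, and let it be zero otherwise. Then $E\theta^2\ge1/16$.

Let $\pi_a$ be the polynomial of degree at most two that interpolates $x^a$ at the nodes. For $|\zeta|$ even and positive,

$$
E_{\nu_\beta}(w^\alpha\mu^\zeta)=\frac16\Big(\frac{\sqrt s}2\Big)^{|\zeta|}\beta^{\zeta_1}\sum_{j=1}^3\pi_{\alpha_1}(\rho_j/\beta).
\tag{S3}
$$

If $|\alpha|\le2$, then $\zeta=\alpha$ and $\pi_{\alpha_1}(x)=x^{\alpha_1}$. The powers of $\beta$ cancel, so (S3) does not depend on $\beta$.

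In general, the divided differences of $x^a$ of order at most two are bounded by $C^a$, uniformly in $\eta$. Newton's interpolation formula then bounds $|\pi_a|$ and $|\pi_a'|$ by $C^a$ on $[1/2,2]$. The derivative of (S3) in $\beta$ is therefore at most $C^{|\alpha|}s$ in absolute value. This proves (S2) with $k=1$, so $R\ge c\min(\delta,v_1)$. $\Box$

### II.4 Proof of Proposition 3

The upper bound is Proposition 1(iii). For the lower bound, choose the two bases so that any $m$ of the $2m$ vectors are linearly independent. This requires all minors of the change-of-basis matrix to be nonzero. Almost every rotation has this property, because each minor is a nonzero analytic function on the connected group $SO(m)$.

Put $\eta=\min(\delta,\varepsilon)/6$, so that (A3) holds. Under $\nu_1$, let $w$ and $\theta$ be independent and uniform on $[1-\eta,1+\eta]^{2m}$ and $\{|\theta|\le1/2\}$. Write $z_i=u_i^\top\theta$, and consider the finite family

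$$
f_{\alpha\zeta}(w,\theta)=w^\alpha z^\zeta,\qquad \zeta\le\alpha,\quad|\alpha|\le m+1,\quad|\zeta|\text{ even and positive}.
$$

We claim that these functions are linearly independent. Since $w$ ranges over a cube, it suffices to fix $\alpha$. If $\alpha$ involves at most $m$ cells, the corresponding linear forms $z_i$ are independent, and the claim is immediate.

Otherwise $\alpha$ is the indicator of $m+1$ cells. Their linear forms satisfy exactly one relation $\sum_ic_iz_i=0$, up to scale, and every $c_i$ is nonzero. A linear dependence among the $z^\zeta$ would give a nonzero polynomial that vanishes on this hyperplane and has degree at most one in each variable. Such a polynomial is divisible by $\sum_ic_iz_i$, and the quotient has degree zero in every variable. The polynomial is therefore odd. This is impossible, because every $|\zeta|$ is even.

Each $f_{\alpha\zeta}$ vanishes at $\theta=0$. Hence the centered functions $f_{\alpha\zeta}-E_{\nu_1}(f_{\alpha\zeta}\mid w)$ are also linearly independent, and their Gram matrix is invertible. Let $\zeta^+$ be the sum of $\zeta$ over the primary cells. There is a linear combination $q$ of the centered functions such that, throughout the family,

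$$
E_{\nu_1}(qf_{\alpha\zeta})=\{(1+h)^{-\zeta^+}-1\}\,E_{\nu_1}f_{\alpha\zeta},
$$

and $\sup|q|\le Ch$.

For $h\le c$, let $\nu_{1+h}$ have density $1+q\ge1/2$ relative to $\nu_1$. This law is symmetric in $\theta$, has the same $w$-marginal, and has $E|\theta|^2\ge1/24$. Since $w^\alpha\mu^\zeta=s^{|\zeta|/2}\beta^{\zeta^+}w^\alpha z^\zeta$, the moments in (S2) agree when $|\alpha|\le m+1$. All others differ by at most $C^{|\alpha|}hs$, because $|q|\le Ch$ and $|\zeta|\ge2$. Lemma S2 with $k=m$ gives $R\ge c\min(1,v_m)$. $\Box$

### II.5 Proof of Proposition 4

Put $b_{-1}=1$. We first show that, for every fixed $k\ge0$,

$$
R\ge c\min(b_{k-1},v_k).
\tag{S4}
$$

Let $\mathbf Z$ be the $n\times d$ matrix of all instruments, and let $\mathbf W$ be the vector of responses. Write

$$
\Pi=\mathrm{diag}(T_1,\ldots,T_n),\qquad K=\mathbf Z\mathbf Z^\top/d,\qquad Q=I+(\beta-1)\Pi .
$$

Then $E(\mathbf W\mid\mathbf Z)=Q\mathbf Z\gamma$. All errors below are independent and Gaussian, with variance one in the auxiliary sample.

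**Step 1: the case $k=0$.** Take $\Sigma_0=\Sigma_1=I$, $\gamma\sim N(0,sI/d)$ and $\beta\in\{1,1+h\}$, where $h\le1/5$. Let the primary error variance be $1-s(\beta^2-1)$. Given $\mathbf Z$, the vector $\mathbf W$ is centered Gaussian with covariance

$$
V_\beta=(1+s)I+sQ(K-I)Q\succeq I/2 .
$$

The sum of the two Kullback–Leibler divergences between these laws is

$$
\tfrac12\mathrm{tr}\{V_1^{-1}(V_1-V_{1+h})V_{1+h}^{-1}(V_1-V_{1+h})\}\le Cs^2h^2\|K-I\|_F^2 .
$$

Since $E\|K-I\|_F^2=n(n+1)/d$, its expectation is at most $Ch^2/v_0^2$. Also, $|\gamma|^2/s\to1$ in probability. Thus (R1) gives (S4) for $k=0$.

From now on, let $k\ge1$. We may assume $b_{k-1}>0$, so that $\delta>0$, and $\varepsilon>0$ if $k\ge2$.

**Step 2: the prior on the covariance matrices.** Put $\delta'=\delta/10$ and $\varepsilon'=\varepsilon/10$. For symmetric matrices $G,H$ of norm at most $4$, define

$$
\Sigma_0^{-1}=I+\varepsilon'G,\qquad\Sigma_1^{-1}=I+\varepsilon'G+\delta'H .
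$$

These matrices satisfy (A3). On this convex set, give $(G,H)$ the density proportional to

$$
\exp\{-d(\mathrm{tr}\,G^2+\mathrm{tr}\,H^2)/4\}\,\det(\Sigma_0)^{n_0/2}\det(\Sigma_1)^{n_1/2}.
\tag{S5}
$$

The Hessian of the negative log density is at least $\{d/2-n(\varepsilon'^2+\delta'^2)\}I\succeq(d/4)I$. The gradient of $\mathrm{tr}\,\Sigma_t/d$ has norm at most $C/\sqrt d$. By (R4), $\mathrm{tr}\,\Sigma_t/d$ has variance at most $C/d^2$. Denote its prior mean by $\tau_t$. Then $0.9\le\tau_t\le1.2$ and $|\tau_1-\tau_0|\le\delta$.

Let $M=\mathrm{diag}(\tau_{T_i}^{1/2})$, and define

$$
\tilde{\mathbf Z}=M^{-1}\mathbf Z,\qquad
\tilde K=\tilde{\mathbf Z}\tilde{\mathbf Z}^\top/d,\qquad
A=\tilde{\mathbf Z}^\top\tilde{\mathbf Z}/d,\qquad
A_1=\tilde{\mathbf Z}^\top\Pi\tilde{\mathbf Z}/d .
$$

With prior probability tending to one, $|\mathrm{tr}\,\Sigma_t/d-\tau_t|\le d^{-1/2}$ for both $t$. Given such matrices and a unit vector $x\in\mathbb R^n$, the vector $\tilde{\mathbf Z}^\top x$ is centered Gaussian. Its covariance has norm at most $2$ and trace $d+O(\sqrt d)$. Apply (R5) with $u=3n$, and take a union bound over a $1/4$-net of the unit sphere with at most $9^n$ points. It follows that

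$$
\|\tilde K-I\|\le C\sqrt{n/d}
\tag{S6}
$$

with probability tending to one. Fix a value of $\mathbf Z$ satisfying (S6). For large $n$, the matrices $K$, $A$ and $A_1$ have norm at most $2$.

**Step 3: the posterior.** The determinants in (S5) cancel those in the likelihood of $\mathbf Z$. Completing the square shows that the posterior of $(G,H)$ is the law of

$$
G=-\varepsilon'\,\mathbf Z^\top\mathbf Z/d+G^\circ,\qquad H=-\delta'\,\mathbf Z^\top\Pi\mathbf Z/d+H^\circ,
\tag{S7}
$$

conditioned on $\|G\|,\|H\|\le4$. Here $G^\circ$ and $H^\circ$ are independent GOE matrices. Both shifts have norm less than one. By (R3), removing the conditioning changes the posterior by at most $4e^{-d/4}$ in total variation. Let $E^*$ denote expectation under the unconditioned law (S7).

**Step 4: a matrix with a prescribed posterior mean.** Add to the prior two further independent GOE matrices $G'$ and $H'$, which are also integrated over by $E^*$. Let $[\,\cdot\,]$ truncate the eigenvalues of a symmetric matrix to $[-4,4]$. This map is the Frobenius projection onto a convex set, so it is $1$-Lipschitz. With $\mathrm i=\sqrt{-1}$, define

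$$
\hat A_1=-\frac{[H]+\mathrm i[H']}{\delta'\tau_1},\qquad
\hat A=-\frac{[G]+\mathrm i[G']}{\varepsilon'\tau_0}+\Big(1-\frac{\tau_1}{\tau_0}\Big)\hat A_1 .
$$

The matrix $\hat A$ is used only if $k\ge2$. Put

$$
F(A,A_1)=\begin{cases}A_1,&k=1,\\ p_{k+1}(A)A_1+A_1p_{k+1}(A),&k\ge2,\end{cases}
$$

and let $B=F(A,A_1)$ and $\hat B=\mathrm{Re}\,F(\hat A,\hat A_1)$. The real symmetric matrix $\hat B$ is a function of $(G,H,G',H')$ alone, so it may be used to define a prior.

We have $\|\hat A_1\|\le C/\delta$ and, because $|\tau_1-\tau_0|\le\delta$, also $\|\hat A\|\le C/\varepsilon$. Under (S7), their Frobenius Lipschitz constants in the underlying standard Gaussian vector obey the same bounds divided by $\sqrt d$. The polynomial $p_{k+1}$ has degree $k$. The product rule therefore gives

$$
\|\hat B\|\le\frac C{b_{k-1}},\qquad \mathrm{Lip}(\hat B)\le\frac C{b_{k-1}\sqrt d}.
\tag{S8}
$$

Suppose for the moment that the eigenvalue truncations are omitted. By (S7), the entries of $\hat A-A$ and $\hat A_1-A_1$ are then linear in the entries of $G^\circ+\mathrm iG'$ and $H^\circ+\mathrm iH'$. The entries on and above the diagonals are independent, rotation-invariant complex Gaussian variables. Every nonconstant monomial in them has mean zero, so $F(\hat A,\hat A_1)$ has mean exactly $B$. This is the imaginary-noise device of Stefanski (1989).

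By (R3), some truncation is active with probability at most $8e^{-d/4}$. The norm of the untruncated polynomial has second moment at most $C/b_{k-1}^2$. The Cauchy–Schwarz inequality gives

$$
\|E^*\hat B-B\|\le Ce^{-d/8}/b_{k-1}.
\tag{S9}
$$

We next compute the action of $B$ on the observed instruments. For $k=1$,

$$
\tilde{\mathbf Z}B\tilde{\mathbf Z}^\top/d=\tilde K\Pi\tilde K=\Pi\tilde K+\tilde K\Pi-\Pi+(I-\tilde K)\Pi(I-\tilde K).
$$

For $k\ge2$, the identity $\tilde{\mathbf Z}\,p_{k+1}(A)=p_{k+1}(\tilde K)\tilde{\mathbf Z}$ gives

$$
\tilde{\mathbf Z}B\tilde{\mathbf Z}^\top/d=\{I-(I-\tilde K)^{k+1}\}\Pi\tilde K+\tilde K\Pi\{I-(I-\tilde K)^{k+1}\}.
$$

Multiply on both sides by $M$, and put $\tau=\tau_1\mathbf 1\{k=1\}$. By (S6), in either case,

$$
\mathbf ZB\mathbf Z^\top/d=\Pi K+K\Pi-\tau\Pi+\Xi,\qquad\|\Xi\|\le C(n/d)^{(k+1)/2}.
\tag{S10}
$$

**Step 5: the two hypotheses.** Let $h=c_0\min(b_{k-1},v_k)$, where $c_0$ is a small constant. Take $\beta=1\pm h$ and put $\Delta=1/\beta-1$, so that $|\Delta|\le2h$. Given $(G,H,G',H')$, draw

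$$
\gamma\sim N\{0,\ s(I+\Delta\hat B)/d\},
$$

and let the primary error variance be $1+s\Delta\beta^2\tau$. For small $c_0$, this variance lies in $[1/2,2]$, and $\|\Delta\hat B\|\le1/4$ by (S8). Hence $s/2\le|\gamma|^2\le2s$ with probability tending to one, and each prior gives the model probability at least $0.9$. The marginal law of $\mathbf Z$ is the same under both priors.

Since $Q^{-1}=I+\Delta\Pi$ and $\Delta^2\beta^2=h^2$,

$$
Q\{K+\Delta(\Pi K+K\Pi)\}Q=K-h^2\,\Pi K\Pi .
$$

Put $V=I+s(K-h^2\Pi K\Pi)$. This matrix is the same under both hypotheses, and $V\succeq I/2$. Given $\mathbf Z$ and $(G,H,G',H')$, the vector $\mathbf W$ is centered Gaussian. By (S10), its covariance is

$$
V+s\Delta\,Q\big\{\mathbf Z(\hat B-B)\mathbf Z^\top/d+\Xi\big\}Q=:V^{1/2}(I+U)V^{1/2}.
$$

Here the change in the primary error variance has cancelled the term $-\tau\Pi$.

By (S8)–(S10), $\|U\|\le Cc_0$ and $\mathrm{Lip}(U)\le Cc_0/\sqrt d$. Moreover,

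$$
\|E^*U\|_F\le Chs\sqrt n\,\Big\{\frac{e^{-d/8}}{b_{k-1}}+\Big(\frac nd\Big)^{(k+1)/2}\Big\}\le C\Big(\frac h{b_{k-1}}+\frac h{v_k}\Big)\le Cc_0 .
$$

By Lemma S3 and Step 3, the conditional law of $\mathbf W$ given $\mathbf Z$ is within $Cc_0+4e^{-d/4}$ of $N(0,V)$ in total variation, under either hypothesis. The two joint laws of the data are therefore within $Cc_0+o(1)$ of each other. For small $c_0$, (R1) gives $R\ge h$. This proves (S4).

**Step 6: matching the bounds.** Let $k^*$ be the smallest $k\ge0$ with $v_k\ge b_k$. Since $v_k\ge n^{(\kappa k-1)/2}$, we have $k^*\le\lceil1/\kappa\rceil$. Put

$$
\rho=\min\{1,\ \min_{k\ge0}(b_k+v_k)\}.
$$

Only indices $k\le\lceil1/\kappa\rceil$ affect $\rho$. Hence $\rho$ has the order stated in Proposition 4, and Proposition 1 gives $R\le C\rho$.

By the definition of $k^*$, both $\rho\le2v_{k^*}$ and $\rho\le2b_{k^*-1}$. Applying (S4) with $k=k^*$ gives $R\ge c\rho$. $\Box$

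### II.6 Proof of Corollary 1

In the first four rows, the stated condition is equivalent to $v_k\to0$, with $k=0,1,1,m$ respectively. Proposition 1 gives sufficiency. If the condition fails, then along a subsequence $v_k$ is bounded away from zero and $d\ge n^{1+\kappa}$ for some $\kappa>0$. Propositions 2–4 then keep $R$ bounded away from zero. For the commuting Gaussian model, use its submodel with $\Sigma_0=I$.

In the last row, the condition implies $v_k\to0$ for every fixed $k$. Since $b_k\to0$ as $k\to\infty$, Proposition 1(i) gives uniform consistency when $k$ increases slowly enough with $n$. If the condition fails, then $d\ge n^{1+\kappa}$ along a subsequence for some $\kappa>0$. Along it, $v_k\ge1$ for all $k\ge\lceil1/\kappa\rceil$, and Proposition 4 gives $R\ge c\,b_{\lceil1/\kappa\rceil}>0$. $\Box$
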